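\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Subset-Optimal Private Estimation in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dick, Kulesza, Sun and Suresh call a differentially private estimator \emph{subset-optimal} if, on each dataset, it competes with every private estimator that is tailored to that dataset and tested only on its large subsets. They achieved this for monotone properties of one-dimensional data and asked about higher dimensions. We achieve it for every bounded property with values in a finite-dimensional normed space, with the optimal privacy overhead. For the mean in any $d$-dimensional norm, we show that the best competitive ratio under pure differential privacy is $\Theta(d+\log(\rho/\beta))$, where $\rho$ is the benchmark risk of the dataset and $\beta\le\rho$ is the additive error. The estimator needs no bound on the range of the data, and the result is an improvement even for $d=1$. For the Euclidean mean we also give a polynomial-time estimator with ratio $\tilde O(d^{5/4})$, with no distributional assumption. Applying the earlier estimator to each coordinate gives $\tilde O(d^{3/2})$.
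\end{abstract}

\section{Introduction}

A private estimator must hide the presence of any record, including an extreme record that does not occur in the data at hand. One would nevertheless like its error to depend only on the records that do occur. Dick, Kulesza, Sun and Suresh~\cite{DKSS} made this precise. Their benchmark for a dataset $D$ is the error of the best $\eps$-private algorithm that is told $D$ and is tested on the subsets obtained by deleting at most $1/\eps$ records. For data on a line, they matched this benchmark up to logarithmic factors for the mean and for other monotone properties. They left the high-dimensional case open.

What changes in high dimensions? On a line, the records whose deletion matters most are the smallest and the largest, and two private thresholds find them. In $\RR^d$ each direction has its own extreme records. Consider a standard Gaussian sample of size $n$, and let $\eps\le 1/d$. Deleting $1/\eps$ records moves the mean by only $\tilde O(1/(n\eps))$ in Euclidean norm, although every record has norm about $\sqrt d$. Clipping to a ball that contains the data and adding the usual noise gives error of order $d^{3/2}/(n\eps)$. This is about $d^{3/2}$ times the benchmark.

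We show that the right factor is $d$, in every norm, and that the logarithm present in one dimension is added to $d$ rather than multiplied by it. Both facts follow from one bound that holds for arbitrary properties. Roughly, the effect of deleting $m$ records enters the error with the discount $e^{-\Theta(\eps m/d)}$.

After setting up the problem and reviewing earlier work, we present the results for means. We then give the general estimator and apply it to independent samples. The proofs are in the appendices.

\section{Problem formulation}

A dataset is a finite multiset of records. Two datasets are neighbors if one is the other with one record added.

\begin{definition}[Differential privacy]
An algorithm $A$ is $\eps$-DP if $\Pr[A(D)\in E]\le e^\eps\Pr[A(D')\in E]$ for all neighbors $D,D'$ and all events $E$.
\end{definition}

A \emph{property} $\theta$ maps every dataset, including the empty one, to a space $\cY$. The loss $\ell$ is a metric on $\cY$, and distinct points are allowed to be at distance zero. As in~\cite{DKSS}, we take $k=1/\eps$ to be a positive integer. The \emph{subset risk} is
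\[
\cR(D,\eps)=\inf_{A\ \eps\text{-DP}}\ \max_{S\subseteq D,\ |D\setminus S|\le k}\E\,\ell(A(S),\theta(S)).
\]

\begin{definition}[Subset optimality \cite{DKSS}]
An algorithm $A$ is subset-optimal with ratio $\alpha$, additive error $\beta$ and privacy overhead $c$ if it is $c\eps$-DP and every $D$ satisfies $\E\,\ell(A(D),\theta(D))\le\alpha\,\cR(D,\eps)+\beta$.
\end{definition}

For means we use the same terms when the inequality holds for all datasets above a stated size. Theorem~\ref{thm:lower}(ii) shows that such a size condition is needed when $c$ is small.

\paragraph{Notation.} We write $n=|D|$, and $\mu(D)$ for the mean, with $\mu(\emptyset)=0$. The ball of radius $R$ about the origin is $\BB_R$. The letter $C$ denotes a sufficiently large absolute constant, which may change between occurrences. For real $t\ge0$, let
\[
\omega_t(D)=\max_{S\subseteq D,\ |D\setminus S|\le t}\ell(\theta(S),\theta(D)),
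\qquad
\Delta_t(D)=\max_{S\subseteq D,\ |S|\le t}\Big\|\sum_{x\in S}(x-\mu(D))\Big\|.
\]
The first quantity is the \emph{down sensitivity at depth $t$}. The second is used only for means. We omit $D$ when it is clear.

\subsection{Our Contributions}

\paragraph{The optimal ratio for means.} In every $d$-dimensional norm we obtain ratio $O(d+\log(1+\rho/\beta))$ with $c=1$, where $\rho=\cR(D,\eps)$. Allowing overhead $c$ divides the ratio by $c$, until it reaches a constant (Theorem~\ref{thm:mean}). This trade-off is tight (Theorem~\ref{thm:lower}). For $d=1$ and data in $[-R,R]$, Theorem~1 of~\cite{DKSS} has ratio $O(\log(R/\beta))$. We replace $R$ by the instance's own risk, which is at most $4R/(n\eps)$.

\paragraph{A polynomial-time estimator.} For the Euclidean mean we obtain ratio $O(d\min\{d,1/\eps\}^{1/4}\log(R/\beta))$ in polynomial time (Theorem~\ref{thm:fast}).

\paragraph{Arbitrary properties.} Theorem~\ref{thm:general} bounds the error for any property by a discounted down sensitivity. For properties with values in $\BB_R$ it gives constant ratio with the optimal overhead $c=O(d\log(R/\beta))$ (Corollary~\ref{cor:general}). Up to absolute constants, it also contains the theorem of~\cite{DKSS} on monotone properties. Table~\ref{tab} summarizes the comparison.

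\begin{table}[ht]
\centering
\caption{Subset optimality under pure DP, for $R\ge4\beta$. The entries marked $\dagger$ apply~\cite{DKSS} to each coordinate. The entry marked $\ddagger$ applies~\cite{AAS} after rounding to a $\beta$-net.}
\label{tab}
\medskip
\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
Problem & Quantity & Earlier work & This work\\\hline
Mean, $d=1$ & $\alpha$, for $c=O(1)$ & $O(\log\frac R\beta)$ & $O(\log(2+\frac\rho\beta))$, tight\\\hline
Mean, any norm & $\alpha$, for $c=O(1)$ & $O(d^{3/2}\log\frac{dR}\beta)$ in $\ell_2$ $\dagger$ & $O(d+\log(1+\frac\rho\beta))$, tight\\\hline
Mean, $\ell_2$, polynomial time & $\alpha$, for $c=O(1)$ & $O(d^{3/2}\log\frac{dR}\beta)$ $\dagger$ & $O(d^{5/4}\log\frac R\beta)$\\\hline
Any property, any norm & $c$, for $\alpha=O(1)$ & $O(d^4\log\frac R\beta)$ $\ddagger$ & $O(d\log\frac R\beta)$, tight\\\hline
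\end{tabular}
\end{table}

\subsection{Related Work}

\paragraph{Instance optimality and down sensitivity.} Asi and Duchi~\cite{AD} use a benchmark that also allows insertions. Huang, Liang and Yi~\cite{HLY} and Dong and Yi~\cite{DY} measure the error of a mean against the diameter of the data, which can be a much weaker benchmark than the subset risk. Dong and Yi also dispense with a range bound, in one dimension and with constant success probability.

Fang, Dong and Yi~\cite{FDY} bound the error by the down sensitivity for real functions that are monotone under insertion. Linder, Raskhodnikova, Smith and Steinke~\cite{LRSS} do so for all real functions with finite range $\cY$, at depth $O(\eps^{-1}\log(|\cY|/\zeta))$ for failure probability $\zeta$. So it is already known that monotonicity is unnecessary in one dimension. Afzali, Ashtiani and Smith~\cite{AAS} treat finite $\cY\subset\RR^d$, at depth $O(\eps^{-1}d^3\log(|\cY|/\zeta))$ under pure DP. Their output lies in the convex hull of the values on large subsets, and they evaluate the function only on those subsets. Our estimator has neither feature. It is accurate in one prescribed metric, which is what subset optimality requires, and for that goal its depth is optimal. No bound that uses a single depth for all properties can give Theorem~\ref{thm:mean}, since that depth must be of order $\eps^{-1}d\log(R/\beta)$.

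\paragraph{High-dimensional private means.} For the mean, down sensitivity is the \emph{resilience} of Steinhardt, Charikar and Valiant~\cite{SCV}. Liu, Kong and Oh~\cite{LKO} use it under approximate DP, with parameters tuned to a known resilience bound. The reductions from robustness to privacy~\cite{HKMN,AUZ} and the sum-of-squares exponential mechanism~\cite{HKM} give pure DP estimators under distributional assumptions. Chen, Ding, Majid and McKelvie~\cite{CDMM} estimate the empirical mean of a Gaussian sample with error $\tilde O(d/(n\eps))$, and in polynomial time with an additional $\tilde O(d^{3/4}\eps^{-1/2}n^{-3/4})$. They also give low-degree evidence for a computational gap when the failure probability is exponentially small. Our bounds apply to arbitrary data, and the algorithms are not given the resilience.

\paragraph{Techniques we build on.} We use the exponential mechanism~\cite{MT}, analyzed through the growth of its level sets as in~\cite{HKMN}. Private selection of a sensitivity scale appears in~\cite{RS}. Exponential discounting comes from smooth sensitivity~\cite{NRS}. Comparing two stable subsets through their intersection comes from~\cite{KL,LRSS}. The lower bounds are packing arguments~\cite{HT}. The efficient algorithm uses a semidefinite score as in~\cite{HKM}, shrinking balls as in~\cite{BDKU}, and pairwise comparisons as in~\cite{BKSW}. See~\cite{AR} for rejection sampling in private algorithms.

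\section{Subset-Optimal Means in Any Norm}

In this section $\theta=\mu$ and $\ell(y,y')=\|y-y'\|$ for a norm on $\RR^d$.

\begin{theorem}\label{thm:mean}
For every norm, $\beta>0$ and $c\ge1$, there is a $c\eps$-DP algorithm $A$ with the following guarantee. Let $R>0$, let $D\subset\BB_R$ have size $n\ge\frac2\eps+\frac{Cd}{c\eps}\ln(2+R/\beta)$, and put $\rho=\cR(D,\eps)$. Then
\[
\E\|A(D)-\mu(D)\|\le C\Big(1+\frac{d+\ln(1+\rho/\beta)}{c}\Big)\rho+\beta .
\]
The algorithm does not depend on $R$.
\end{theorem}

The next theorem shows that the ratio is optimal at every level $\rho\ge\beta$ of the risk, and that the size condition has the right order.

\begin{theorem}\label{thm:lower}
Fix any norm on $\RR^d$, let $c\ge1$, and let $A$ be $c\eps$-DP.
\begin{enumerate}
\item[(i)] Let $\rho\ge\beta>0$, $h=d+\ln(\rho/\beta)\ge8c$ and $n\ge h/\eps$. Suppose that $A$ has expected error at most $\beta$ on $n$ copies of the origin. Then some $D\subset\BB_{n\eps\rho/2}$ of size $n$ satisfies
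\[
\cR(D,\eps)\le\rho\qquad\text{and}\qquad\E\|A(D)-\mu(D)\|\ge\frac{h\rho}{256\,c}.
\]
\item[(ii)] For all $n\ge1$ and $R>0$, there is $v\in\BB_R$ such that $A$ has expected error at least $\frac R2e^{-c\eps n/d}$ on $n$ copies of $v$.
\end{enumerate}
\end{theorem}

A dataset of $n>k$ equal points has subset risk zero. Hence subset optimality implies the hypothesis of (i). By (ii), it also requires $n\ge\frac d{c\eps}\ln\frac R{2\beta}$, whatever the ratio. The datasets in (i) meet the size condition of Theorem~\ref{thm:mean} for all large $n$.

The algorithm of Theorem~\ref{thm:mean} is the general estimator of Section~\ref{sec:general}, which is not efficient. Our third result is efficient. In its running time, real arithmetic and draws from standard continuous distributions have unit cost. Convex programs are solved only approximately, and the privacy proof accounts for this.

\begin{theorem}\label{thm:fast}
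Let the norm be Euclidean, $R\ge2\beta$ and $J=\lceil\log_2(R/\beta)\rceil$. On datasets in $\BB_R$, Algorithm~\ref{alg:fast} is $\eps$-DP and runs in time $\mathrm{poly}(n,d,1/\eps,J)$. If $n\ge CJ(d+J)/\eps$, its output $\hat\mu$ satisfies
\[
\E\|\hat\mu-\mu(D)\|\le C\,d\,\min\{d,1/\eps\}^{1/4}J\;\cR(D,\eps)+C\beta .
\]
\end{theorem}

All three proofs use the following description of the risk. Its first assertion is, up to the constant, the characterization in~\cite{DKSS}.

\begin{lemma}\label{lem:risk}
Every property satisfies $\omega_k/(1+e)\le\cR(D,\eps)\le\omega_k$. For the mean, if $n\ge2k$, then $\Delta_k\le n\omega_k$, $\Delta_t\le\lceil t/k\rceil\Delta_k$ for all $t$, and
\[
\omega_t\le2\Delta_t/n\le2(1+\eps t)\,\omega_k\qquad(0\le t\le n/2).
\]
\end{lemma}

\subsection{Private Scales}\label{sec:scales}

Both of our estimators choose a scale $i$ and then a candidate $y$ at that scale. For each integer $i\ge0$, let $\cN_i$ be a public, nonempty, countable set. Let $s_D(i,y)\in[0,\infty)$ be a score that changes by at most $1$ between neighbors. Assume that, for some $\eta>0$ and $H\ge1$,
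\begin{equation}\label{eq:H}
\sum_{y\in\cN_i}e^{-\eta s_D(i,y)/2}\le H\qquad\text{for all }D\text{ and }i.
\end{equation}
In particular, the minimum score at each scale is attained.

\begin{algorithm}[ht]
\caption{Selection of a scale and a candidate}\label{alg:scale}
\textbf{Input:} Dataset $D$, sets $\cN_i$, score $s$, parameter $\eta$.
\begin{enumerate}
\item Put $q_i=\min_{y\in\cN_i}s_D(i,y)$, and draw $I$ with $\Pr[I=i]\propto4^{-i}e^{-\eta q_i}$.
\item Output $Y\in\cN_I$, drawn with $\Pr[Y=y\mid I]\propto e^{-\eta s_D(I,y)}$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:scale}
Algorithm~\ref{alg:scale} is $4\eta$-DP. Suppose that $q_j=0$ for some $j$. Put $Z=s_D(I,Y)$, $t_0=\frac2\eta\ln H$ and $t_1=t_0+\frac2\eta\ln(2\cdot4^j)$. Then
\[
\text{(a)}\quad\E\big[2^Ie^{\eta(Z-t_0)_+/8}\big]\le7\cdot2^j,
\qquad\qquad
\text{(b)}\quad\E\,e^{\eta(Z-t_1)/2}\le1 .
\]
\end{lemma}

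The proof is in Appendix~\ref{app:scale}. It matters that each scale is normalized separately. The number of candidates then affects the score of the output but does not inflate its scale.

\subsection{Mean Estimation in Polynomial Time}

Here the norm is Euclidean. The basic step refines a center $a$ at a radius $\tau$. Write $D=\{x_1,\dots,x_n\}$ and put
\[
z_i=(x_i-a)/\tau,\qquad\eta_0=\frac{\eps}{192J},\qquad\bar n=\max\{n,d/\eta_0\}.
\]
Call jointly distributed random variables $u\in\RR^d$ and $b_1,\dots,b_n\in\RR$ \emph{feasible at level} $m\in\{0,1,\dots\}$ if, for all $i,l$,
\begin{equation}\label{eq:feas}
\E\|u\|^2\le1,\qquad 0\le\E b_ib_l\le\E b_i,\qquad\sum_l\E b_l\le m,\qquad\sum_l\E b_ib_l\le m\,\E b_i .
\end{equation}
These constraints relax a choice of a direction $u$ and of $m$ records to discard. Define
\begin{equation}\label{eq:Phi}
\Phi_D(y)=\max\Big\{\bar n\ip{\E u,y}+\sum_i\min\big\{1,\,-\E[(1-b_i)\ip{u,z_i}]\big\}-m\Big\},
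\end{equation}
where the maximum is over $m$ and all $(u,b)$ feasible at level $m$. Only moments of order at most two occur, so for each $m$ this is a semidefinite program. Let $\tilde\Phi_D$ be a deterministically computed approximation with $\Phi_D\le\tilde\Phi_D\le\Phi_D+1$.

\begin{algorithm}[ht]
\caption{$\mathrm{Refine}(a,\tau)$}\label{alg:refine}
\begin{enumerate}
\item Deterministically compute $\hat y\in\BB_1$ with $\Phi_D(\hat y)\le\min_{\BB_1}\Phi_D+1$.
\item Draw $\xi\in\RR^d$ with density proportional to $e^{-\eta_0\bar n\|\xi\|}$, and put $y=\hat y+\xi$.
\item If $y\in\BB_1$, output $a+\tau y$ with probability $\frac12\exp\big(-\eta_0[\tilde\Phi_D(y)+\tilde\Phi_D(\hat y)-\bar n\|\xi\|]\big)$. In all other cases output $\bot$.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Efficient Euclidean mean estimation}\label{alg:fast}
\textbf{Input:} Dataset $D\subset\BB_R$, parameters $R,\beta,\eps$.
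\begin{enumerate}
\item Put $a_0=0$ and $\tau_j=4R\,2^{-j}$. In stage $j=0,\dots,J$, call $\mathrm{Refine}(a_j,\tau_j)$ until it returns a point, and let $a_{j+1}$ be the projection of that point onto $\BB_R$. End this step early once $12J$ calls have been made in total.
\item Let $\cC$ be the set of centers obtained, including $a_0$. If $|\cC|=1$, output $a_0$. Otherwise put $V=\{(a-a')/\|a-a'\|:a,a'\in\cC,\ a\ne a'\}$.
\item Let $\chi(t)=t$ for $|t|\le1$ and $\chi(t)=1$ for $|t|>1$. With $r_i=2^i\beta$, define
\[
Q(i,a)=\max_{v\in V}\sum_{x\in D}\chi\big(\ip{v,x-a}/r_i\big).
\]
\item Output the result of Algorithm~\ref{alg:scale} with $\cN_i=\cC$, $s_D=(Q-4Jk)_+$ and $\eta=\eps/8$.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof sketch of Theorem~\ref{thm:fast}]
The point $\hat y$ need not be stable. However, the rejection step cancels its location from the output density, and what remains has low sensitivity. This gives privacy on all inputs. While $\tau$ exceeds a critical radius of order at most $\min\{d,k\}^{1/4}\Delta_k/k$, a call with an accurate center succeeds with constant probability and improves that center. So $\cC$ contains a good estimate, and Steps 2--4 select one that is nearly as good. Appendix~\ref{app:fast} gives the full proof.
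\end{proof}

\subsection{Intuition}

Locating the mean from scratch takes $d\log(R/\beta)$ bits. Most of these bits are cheap, because a very distant candidate can be made plausible only by deleting very many records. Only the $e^{O(d)}$ candidates near the final scale compete seriously, and choosing among them costs $O(d/\eps)$ deletions. Choosing the scale is a one-dimensional problem and costs $O(\log(\rho/\beta)/\eps)$ deletions. By Lemma~\ref{lem:risk}, each group of $1/\eps$ deletions moves the mean by $O(\rho)$.

An efficient algorithm cannot examine every direction. Bounding a sum of records by the sum of their norms loses a factor $\sqrt d$. In the \emph{squared} norm of the sum, one of the two factors can be controlled by using the records themselves as test directions. The factor $\sqrt d$ is then lost only once in the square, which gives $d^{1/4}$.

\section{A subset-optimal algorithm for arbitrary properties}\label{sec:general}

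We make no assumption on the records or on $\theta$. We need only a bound on packings of $\cY$.

\begin{definition}
Let $K\ge1$ and $d\ge0$. The space $(\cY,\ell)$ has \emph{$(K,d)$-growth above $\beta$} if, for all $s\ge r\ge\beta$, every set of diameter at most $s$ whose points are pairwise more than $r$ apart has at most $K(s/r)^d$ points.
\end{definition}

By comparison of volumes, every $d$-dimensional normed space has $(3^d,d)$-growth above every $\beta>0$. A space in which at most $K$ points are pairwise more than $\beta$ apart has $(K,0)$-growth above $\beta$.

For a privacy parameter $\eps'>0$, put
\[
\kappa=\frac{\eps'}{32(d+1)},\qquad t_0=\frac8{\eps'}\ln(2K4^d),\qquad W_t(D)=\sup_{m\ge0}e^{-\kappa m}\,\omega_{t+m}(D),
\]
where $m$ ranges over the reals. We call $W_t$ the \emph{discounted down sensitivity}. It is finite and nondecreasing in $t$.

\begin{theorem}\label{thm:general}
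Let $\cY$ have $(K,d)$-growth above $\beta>0$, and let $\theta$ be any property. Algorithm~\ref{alg:general} is $\eps'$-DP. On every dataset $D$, its output $Y$ satisfies
\[
\E\,\ell(Y,\theta(D))\le30\,W_\lambda(D)+28\beta,
\qquad\text{where}\quad
\lambda=t_0+\frac{16}{\eps'}\ln\frac{3\sigma}\beta,\quad\sigma=\max\{\beta,W_{t_0}(D)\}.
\]
\end{theorem}

\begin{corollary}\label{cor:general}
Suppose in addition that any two values of $\theta$ are within distance $B$, where $B\ge\beta$. Let $c=C\big(\ln K+(d+1)\ln(3B/\beta)\big)$. Then Algorithm~\ref{alg:general} with $\eps'=c\eps$ satisfies, on every $D$,
\[
\E\,\ell(Y,\theta(D))\le112\,\cR(D,\eps)+58\beta .
\]
\end{corollary}

For values in $\BB_R$ with $R\ge 4\beta$, rescaling $\beta$ gives additive error $\beta$ and $c=O(d\log(R/\beta))$. This is optimal for every ratio: Theorem~\ref{thm:lower}(ii) with $n=k+1$ forces $c\ge\frac d2\ln\frac R{2\beta}$ for the mean.

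In~\cite{DKSS}, $\cY=[-R,R]$ and $\ell(y,y')\le L|y-y'|$. That space has $(1+2R/\beta,0)$-growth above $L\beta$. The corollary therefore recovers their overhead $O(\log(RB/(L\beta^2)))$ and their additive error $O(L\beta)$, without monotonicity or a Lipschitz condition on $\theta$.

\begin{algorithm}[ht]
\caption{Estimation of an arbitrary property}\label{alg:general}
\textbf{Input:} Dataset $D$, parameters $K,d,\beta,\eps'$.
\begin{enumerate}
\item For $i\ge0$, put $r_i=2^i\beta$. Fix, independently of $D$, a maximal set $\cN_i\subseteq\cY$ whose points are pairwise more than $r_i$ apart. Put $\phi(t)=e^{\kappa(t-t_0)_+}$.
\item Let $s_D(i,y)$ be the least integer $m\ge0$ for which some $S\subseteq D$ satisfies
\begin{equation}\label{eq:witness}
|D\setminus S|\le m\quad\text{and}\quad\ell(y,\theta(T))\le2r_i\,\phi(m+|S\setminus T|)\ \text{ for all }T\subseteq S .
\end{equation}
\item Output the result of Algorithm~\ref{alg:scale} with $\eta=\eps'/4$.
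\end{enumerate}
\end{algorithm}

Two features of~\eqref{eq:witness} drive the proof.

\textbf{Testing all subsets.} The condition survives the deletion of a record from $S$ if $m$ is increased by one. Hence the score has sensitivity one for every $\theta$. Also, two candidates with low scores must both be close to the value of $\theta$ on a common subset.

\textbf{A growing tolerance.} The tolerance $\phi$ grows by a factor $e$ every $1/\kappa$ deletions. This is slow enough that the penalty $e^{-\eta m}$ outweighs the number of candidates with score at most $m$. It is also fast enough to discount the values of $\theta$ on small subsets.

\section{Consequences for private statistical mean estimation}

Let $D$ consist of $n$ independent samples from a distribution $p$ with mean $\mu_p$. For $q\ge1$, define the directional moment
\[
M_q(p)=\sup_{\|v\|_*\le1}\E_{X\sim p}|\ip{v,X-\mu_p}|^q,
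\]
where $\|\cdot\|_*$ is the dual norm.

\begin{corollary}\label{cor:stat}
For every norm on $\RR^d$ and $\beta>0$, there is an $\eps$-DP algorithm $A$ such that, for every $R$, every $p$ on $\BB_R$ and every $n\ge\frac{Cd}\eps\ln(2+R/\beta)$,
\[
\E\|A(D)-\mu_p\|\le C\,\E\|\mu(D)-\mu_p\|+C\inf_{q\ge1}M_q(p)^{1/q}\Big(\frac{d+\ln(2+R/\beta)}{n\eps}\Big)^{1-1/q}+\beta .
\]
\end{corollary}

This extends the moment bound of~\cite{DKSS} to all dimensions and norms. In the Euclidean case, the first term is at most $C\sqrt{dM_2(p)/n}$. The corollary then gives, up to logarithms, the pure DP rate that Kamath, Singhal and Ullman~\cite{KSU} obtain for a known $q$ and a known moment bound. Here one algorithm attains it for all $q$, without knowing the moments or $R$.

\section{Conclusion}

Subset optimality is achievable in every finite dimension, for every bounded property and every norm. We determined the optimal privacy overhead for general properties and the optimal trade-off between ratio and overhead for means. The estimator that attains these bounds is not efficient. Our efficient Euclidean estimator loses a further factor $\min\{d,1/\eps\}^{1/4}$ and a logarithm, and we do not prove here that this loss is necessary.

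\appendix

\section{Proof for Section~\ref{sec:scales}}\label{app:scale}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
In each of the two draws, every weight and the normalizing sum change by a factor at most $e^\eta$ between neighbors. Hence the algorithm is $4\eta$-DP.

The first normalizing sum is at least $4^{-j}$. The second, at scale $i$, is at least $e^{-\eta q_i}$. Therefore
\[
\Pr[I=i]\le\min\{1,4^{j-i}\},\qquad\Pr[I=i,Y=y]\le4^{j-i}e^{-\eta s_D(i,y)}.
\]
Put $X=e^{\eta(Z-t_0)/2}=e^{\eta Z/2}/H$. By~\eqref{eq:H}, $\E[X\mathbf 1_{I=i}]\le4^{j-i}$. Summing over $i$ gives $\E X\le\frac434^j$, which implies (b).

By H\"older's inequality,
\[
2^{i-j}\,\E[X^{1/4}\mathbf 1_{I=i}]\le2^{i-j}\,4^{(j-i)/4}\min\{1,4^{j-i}\}^{3/4}.
\]
The right side is $2^{-(j-i)/2}$ for $i\le j$ and $2^{-(i-j)}$ for $i>j$, so its sum is less than $5$. Also $\E\,2^{I-j}\le1+\sum_{i>j}2^{j-i}=2$. Since $e^{\eta(Z-t_0)_+/8}\le1+X^{1/4}$, this proves (a).
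\end{proof}

\section{Proofs for mean estimation}

\subsection{Proof of Lemma~\ref{lem:risk}}

The constant algorithm with output $\theta(D)$ shows that $\cR(D,\eps)\le\omega_k$. Conversely, let $A$ be $\eps$-DP, and let $S\subseteq D$ with $|D\setminus S|\le k$. The triangle inequality and group privacy give
\[
\ell(\theta(S),\theta(D))\le\E\,\ell(A(D),\theta(D))+\E\,\ell(A(D),\theta(S))\le\E\,\ell(A(D),\theta(D))+e\,\E\,\ell(A(S),\theta(S)).
\]
Thus $\omega_k\le(1+e)\cR(D,\eps)$.

For the mean and $|S|<n$,
\[
\mu(D\setminus S)-\mu(D)=-\frac1{n-|S|}\sum_{x\in S}(x-\mu(D)).
\]
This gives $\Delta_k\le n\omega_k$, and $\omega_t\le2\Delta_t/n$ for $t\le n/2$. Splitting a set into groups of at most $k$ records gives $\Delta_t\le\lceil t/k\rceil\Delta_k$. The last inequality of the lemma follows from these. \qed

\subsection{Proof of Theorem~\ref{thm:mean}}

We apply Theorem~\ref{thm:general}, whose proof in Appendix~\ref{app:general} uses only Lemma~\ref{lem:scale}. Take $K=3^d$, $\eps'=c\eps$, and $\beta'=\beta/58$ in place of $\beta$. Then $t_0$ and $1/\kappa$ are at most $Cd/(c\eps)$.

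All down sensitivities are at most $2R$, so $\sigma\le\beta'+2R$. The size condition therefore gives $n\ge2k$, $\lambda\le n/4$ and $2Re^{-\kappa n/4}\le\beta'$.

Let $t\le n/4$. In the supremum defining $W_t$, a term with $t+m>n/2$ has $m>n/4$, so it is at most $\beta'$. Lemma~\ref{lem:risk} bounds the other terms. Using $me^{-\kappa m}\le1/\kappa$, we obtain
\begin{equation}\label{eq:Wmean}
W_t\le2(1+\eps t+\eps/\kappa)\,\omega_k+\beta'\le C(1+\eps t+d/c)\,\rho+\beta' .
\end{equation}
With $t=t_0$ this gives $\sigma\le Cd\rho+\beta'$, and hence $\eps\lambda\le C(d+\ln(1+\rho/\beta))/c$. Now use~\eqref{eq:Wmean} with $t=\lambda$ in the bound $30W_\lambda+28\beta'$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{Part (i).} Put $m=\lfloor hk/(4c)\rfloor$ and $r=n\rho/(2k)$. Then $k\le hk/(8c)\le m\le n/4$. Choose a maximal subset $V$ of the unit ball that contains $0$ and has pairwise distances at least $1/4$. By comparison of volumes, $|V|-1\ge4^d-1\ge e^d$.

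For $v\in V$, let $D_v$ consist of $m$ copies of $rv$ and $n-m$ copies of $0$. Its mean is $av$, where $a=m\rho/(2k)\ge\rho/2$. Each record is within $r$ of the mean, so Lemma~\ref{lem:risk} gives $\cR(D_v,\eps)\le2kr/n=\rho$.

Suppose that the expected error is at most $a/16$ on every $D_v$ with $v\ne0$. Then $A(D_v)$ lies in the open ball of radius $a/8$ about $av$ with probability at least $1/2$. These balls are disjoint, and their points have norm at least $a/8$. The datasets $D_0$ and $D_v$ differ by $2m$ insertions and deletions, and $2mc\eps\le h/2$. By group privacy,
\[
\beta\ge\E\|A(D_0)\|\ge\frac a8\cdot e^d\cdot\frac12e^{-h/2}\ge\frac\rho{32}e^{d-h/2}=\frac\beta{32}e^{h/2}.
\]
This is false, since $h\ge8$. So some $D_v$ has expected error more than $a/16\ge h\rho/(256c)$.

\emph{Part (ii).} Draw $v$ uniformly from $\BB_R$, let $D$ consist of $n$ copies of $v$, and put $t_*=Re^{-c\eps n/d}$. By group privacy,
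\[
\Pr[\|A(D)-v\|\le t]\le e^{c\eps n}\Pr[\|A(\emptyset)-v\|\le t]\le(t/t_*)^d .
\]
The average error is thus at least $\int_0^{t_*}(1-(t/t_*)^d)\,dt\ge t_*/2$. \qed

\subsection{Proof of Theorem~\ref{thm:fast}}\label{app:fast}

Write $\mu=\mu(D)$ and $w_i=x_i-\mu$. Let $\Lambda_m$ be the largest sum of at most $m$ of the norms $\|w_i\|$. Put
\[
\Gamma=\sqrt{\Lambda_k\Delta_k},\qquad\tau_*=2\Gamma/k .
\]
Since $\|w_i\|\le2R$, we have $\tau_*\le4R$. Claims about accuracy below assume the size condition of the theorem. Claims about privacy and running time hold for all sizes.

\begin{lemma}\label{lem:gram}
We have $\Gamma\le(2\pi\min\{d,k\})^{1/4}\Delta_k$. If $(u,b)$ is feasible at level $m$, then
\[
\E\Big\|\sum_ib_iw_i\Big\|^2\le(1+m/k)^2\,\Gamma^2 .
\]
\end{lemma}

\begin{proof}
Let $P$ index the $k$ longest $w_i$, and let $g$ be a standard Gaussian vector in their span. Then $\sum_{i\in P}\ip{g,w_i}_+\le\|g\|\Delta_k$. Taking expectations gives $\Lambda_k/\sqrt{2\pi}\le\sqrt{\min\{d,k\}}\,\Delta_k$, which is the first claim.

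For the second claim we bound the rows of the Gram matrix, as in the Bombieri--Hal\'asz inequality. A vector in $[0,1]^n$ with sum at most $m$ is a convex combination of indicators of sets of size at most $m$. By~\eqref{eq:feas}, $(\E b_ib_l/\E b_i)_l$ is such a vector whenever $\E b_i>0$. If $\E b_i=0$, all $\E b_ib_l$ vanish. The vector $(\E b_i)_i$ is also of this kind, because $(\E b_i)^2\le\E b_i^2\le\E b_i$. Hence
\[
\E\Big\|\sum_ib_iw_i\Big\|^2=\sum_i\Big\langle w_i,\sum_l\E[b_ib_l]\,w_l\Big\rangle\le\sum_i\E[b_i]\,\|w_i\|\,\Delta_m\le\Lambda_m\Delta_m\le\lceil m/k\rceil^2\Lambda_k\Delta_k .\qedhere
\]
\end{proof}

Call $(a,\tau)$ \emph{good} if $\|a-\mu\|\le\tau/2$ and $\tau\ge\tau_*$. Put $\bar z=(\mu-a)/\tau$.

\begin{lemma}\label{lem:Phi}
The function $\Phi_D$ has the following properties.
\begin{enumerate}
\item[(a)] For all neighbors $D,D'$ and $y\in\BB_1$, $|\Phi_D(y)-\Phi_{D'}(y)|\le2$.
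\item[(b)] For all $D,y,y'$, $\Phi_D(y)+\Phi_D(y')\ge\bar n\|y-y'\|$.
\item[(c)] If $(a,\tau)$ is good and $\bar n=n$, then $\Phi_D(y)\le n\|y-\bar z\|+k/2$ for all $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) When a record is added, extend a feasible solution by giving the new record the variable $b\equiv1$. The result is feasible at level $m+1$, and the new summand in~\eqref{eq:Phi} is $0$. When a record is removed, drop its variable. The result is feasible at level $m$, because the dropped moments are nonnegative, and the dropped summand is at most $1$. In both cases $\bar n$ changes by at most $1$, and $|\ip{\E u,y}|\le1$. So the objective falls by at most $2$.

(b) Take a deterministic unit vector $u$, let $b_i=\mathbf 1\{\ip{u,z_i}>1\}$, and let $m=\sum_ib_i$. This is feasible. Its objective is $\bar n\ip{u,y}-\sum_i\psi(\ip{u,z_i})$, where $\psi$ clips to $[-1,1]$. Use $u$ for $y$ and $-u$ for $y'$. Since $\psi$ is odd, the two values add up to $\bar n\ip{u,y-y'}$. Now maximize over $u$.

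(c) Bound each minimum in~\eqref{eq:Phi} by its second argument. The objective is then at most
\[
n\ip{\E u,y-\bar z}+\E\Big\langle u,\sum_ib_iz_i\Big\rangle-m .
\]
We have $z_i=w_i/\tau+\bar z$, and~\eqref{eq:feas} gives $\E(\sum_ib_i)^2\le m^2$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:gram}, the middle term is at most
\[
(1+m/k)\,\Gamma/\tau+m\|\bar z\|\le(k+m)/2+m/2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:refine}
Algorithm~\ref{alg:refine} is $8\eta_0$-DP. If $(a,\tau)$ is good, it returns a point with probability at least $1/3$. Conditionally on that event, the returned point $a'$ satisfies
\[
\E\|a'-\mu\|\le\frac{CdJk\,\tau}n,\qquad\Pr\big[\|a'-\mu\|>\tau/4\big]\le\frac{2^{-J}}{J+1}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:Phi}(b), the probability in Step~3 is at most $1/2$. The accepted points $y\in\BB_1$ have the sub-probability density
\[
f_D(y)=\gamma_d\,(\eta_0\bar n)^d\exp\big(-\eta_0[\tilde\Phi_D(y)+\tilde\Phi_D(\hat y)]\big),
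\]
where $\gamma_d$ depends only on $d$. Between neighbors, $\tilde\Phi_D(y)$ changes by at most $3$. The value $\tilde\Phi_D(\hat y)$ lies between $\min_{\BB_1}\Phi_D$ and $\min_{\BB_1}\Phi_D+2$, so it changes by at most $4$. The quantity $\bar n^d$ changes by a factor at most $(1+\eta_0/d)^d\le e^{\eta_0}$. Thus $f_D\le e^{8\eta_0}f_{D'}$. For the output $\bot$, put $p_D=\int f_D\le1/2$. Then
\[
\frac{1-p_{D'}}{1-p_D}\le\frac{1-e^{-8\eta_0}p_D}{1-p_D}\le2-e^{-8\eta_0}\le e^{8\eta_0}.
\]
This proves privacy.

Now let $(a,\tau)$ be good. The size condition gives $\bar n=n\ge16k$. By Lemma~\ref{lem:Phi}(c), $\Phi_D(\bar z)\le k/2$, and so $\Phi_D(\hat y)\le k/2+1$. Part (b) then gives $\|\hat y-\bar z\|\le(k+1)/n\le1/8$. Using (c) again,
\[
\tilde\Phi_D(y)+\tilde\Phi_D(\hat y)-n\|\xi\|\le n\|\hat y-\bar z\|+k+3\le6k .
\]
The variable $G=\eta_0n\|\xi\|$ has the Gamma distribution with shape $d$, so $\E G=d$ and $\E e^{G/2}=2^d$. By the size condition,
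\[
\zeta:=\Pr[\|\xi\|>1/8]\le2^de^{-\eta_0n/16}\le\frac{2^{-J}}{4(J+1)}.
\]
If $\|\xi\|\le1/8$, then $\|y-\bar z\|\le1/4$ and $y\in\BB_1$. Hence a point is returned with probability at least $\frac12e^{-6k\eta_0}(1-\zeta)\ge1/3$. Conditioning on this event multiplies the density of $\xi$ by at most $3/2$. Both bounds now follow from $\|a'-\mu\|=\tau\|y-\bar z\|\le\tau(\|\xi\|+(k+1)/n)$.
\end{proof}

Let $a^*$ be a point of $\cC$ nearest to $\mu$, and put $\delta=\|a^*-\mu\|$. Since $0\in\cC$, we have $\delta\le R$.

\begin{lemma}\label{lem:list}
$\E\delta\le CdJ\min\{d,k\}^{1/4}\omega_k+C\beta$.
\end{lemma}

\begin{proof}
Let $j^*\le J$ be the largest index with $\tau_{j^*}\ge\tau_*$. It exists because $\tau_0=4R$, and it satisfies $\tau_{j^*}\le\max\{2\tau_*,4\beta\}$. Consider Step~1 without the limit on calls, stopped after stage $j^*$ or on reaching a pair $(a_j,\tau_j)$ that is not good.

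The pair $(a_0,\tau_0)$ is good, and projection onto $\BB_R$ does not increase the distance to $\mu$. By Lemma~\ref{lem:refine}, the process reaches a pair that is not good with probability at most $2^{-J}$. Its number of calls is stochastically dominated by a sum of $J+1$ independent geometric variables $X$ with success probability $1/3$. Since $\E(5/4)^X=5/2$, this number exceeds $12J$ with probability at most $(5/2)^{J+1}(4/5)^{12J}\le2^{-J}$.

Outside these two events, $\cC$ contains the point $a_{j^*+1}$ of this process, and that point comes from a good pair. Lemma~\ref{lem:refine} gives
\[
\E\delta\le CdJk\,\tau_{j^*}/n+2\cdot2^{-J}R\le CdJ\,\Gamma/n+C\beta,
\]
where we used $n\ge dJk$. Conclude with Lemma~\ref{lem:gram} and $\Delta_k\le n\omega_k$.
\end{proof}

\begin{lemma}\label{lem:select}
Given $\cC$, Steps 2--4 are $\eps/2$-DP, and $\E[\|\hat\mu-\mu\|\mid\cC]\le C(\delta+J\omega_k+\beta)$.
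\end{lemma}

\begin{proof}
Assume $|\cC|>1$, as the other case is trivial. The score has sensitivity one because $|\chi|\le1$, and~\eqref{eq:H} holds with $H=J+2$. So Lemma~\ref{lem:scale} gives privacy, and its parameter $t_0$ is at most $CJk$.

\emph{A scale with score zero.} Let $j\ge0$ be least with $r_j\ge\max\{n\delta/(Jk),\,4\Delta_k/k\}$. Then
\[
2\delta\le r_j\le\beta+\frac{2n\delta}{Jk}+\frac{8n\omega_k}k,\qquad j\le C(J+\ln(n\eps)).
\]
Fix $v\in V$, and let $O$ be the set of records with $|\ip{v,x-a^*}|>r_j$. These records satisfy $|\ip{v,x-\mu}|>r_j/2\ge2\Delta_k/k$. By the definition of $\Delta_k$, fewer than $k$ of them have each sign, so $|O|\le2k$. The remaining records satisfy $\sum_{x\notin O}\ip{v,x-a^*}\le\Delta_{2k}+n\delta$. Hence $Q(j,a^*)\le2k+k/2+Jk\le4Jk$, and $q_j=0$.

\emph{A low score implies accuracy.} Write $Q=Q(I,\hat\mu)$, and suppose that $Q\le n/2$. For $v\in V$, let $S$ be the set of records with $|\ip{v,x-\hat\mu}|\le r_I$. Since $-v\in V$ as well,
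\[
|D\setminus S|+\frac1{r_I}\Big|\sum_{x\in S}\ip{v,x-\hat\mu}\Big|\le Q .
\]
Thus $|\ip{v,\mu-\hat\mu}|\le\omega_Q+2Qr_I/n$. If $\hat\mu\ne a^*$, take $v$ along $\hat\mu-a^*$. In either case Lemma~\ref{lem:risk} gives
\begin{equation}\label{eq:sel}
\|\hat\mu-\mu\|\le2\delta+2(1+\eps Q)\,\omega_k+2Qr_I/n .
\end{equation}

\emph{Taking expectations.} We have $0\le Q\le4Jk+Z\le CJk\,e^{\eta(Z-t_0)_+/8}$. By Lemma~\ref{lem:scale}(a),
\[
\E[Qr_I]/n\le CJk\,r_j/n\le C(\beta+\delta+J\omega_k).
\]
By Lemma~\ref{lem:scale}(b) and Jensen's inequality, $\E Z\le t_1\le Ck(J+\ln(n\eps))$. So the middle term of~\eqref{eq:sel} has expectation at most $C(J+\ln(n\eps))\omega_k$. If $n\eps\le(R/\beta)^2$, then $\ln(n\eps)\le2J$. Otherwise $\omega_k\le4R/(n\eps)$ gives $\omega_k\ln(n\eps)\le4R/\sqrt{n\eps}\le4\beta$.

Finally, Lemma~\ref{lem:scale}(b) and the size condition give
\[
\Pr[Q>n/2]\le e^{-\eta(n/2-4Jk-t_1)/2}\le2^{-J}.
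\]
The error is always at most $2R$, so this event contributes at most $2\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
By adaptive composition, the privacy parameter is at most $12J\cdot8\eta_0+\eps/2=\eps$. The error bound follows from Lemmas~\ref{lem:list}, \ref{lem:select} and~\ref{lem:risk}.

It remains to bound the running time. In~\eqref{eq:Phi} it suffices to take $m\le n$, since larger levels have the same feasible set as level $n$. The second-moment matrices of $(1,u,b)$ are exactly the positive semidefinite matrices whose first diagonal entry is $1$. In this matrix the constraints are linear, the feasible set is compact, and the objective is concave.

At level $0$ we have $b=0$, and the problem is a concave maximization over $\E u\in\BB_1$. At levels $m\ge1$, take independent $b_i$ equal to $1/2$ with probability $1/(2n)$ and to $0$ otherwise, and an independent centered $u$ with covariance $I_d/(2d)$. This satisfies all the inequalities, including positive definiteness, with inverse-polynomial slack. Also $\|z_i\|\le2^J$. Hence the ellipsoid method~\cite{GLS} evaluates $\Phi_D$ to $t$ bits in time $\mathrm{poly}(n,d,k,J,t)$.

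As a maximum of affine functions with slopes of norm at most $\bar n$, the function $\Phi_D$ is convex and $\bar n$-Lipschitz. So the same method finds $\hat y$. The noise $\xi$ is a uniform direction times a Gamma variable. In Step~4, all scores vanish at the scales with $r_i\ge2Rn$. These scales can be merged into one outcome, which leaves $O(J+\log(n+1))$ scales.
\end{proof}

\section{Proofs for arbitrary properties}\label{app:general}

\subsection{Proof of Theorem~\ref{thm:general}}

By maximality, every point of $\cY$ is within $r_i$ of $\cN_i$. By the growth condition, bounded subsets of $\cN_i$ are finite, so $\cN_i$ is countable. Call a set $S$ satisfying~\eqref{eq:witness} an \emph{$m$-witness}. It is also a witness for every larger $m$. Scores are finite because $\phi$ is unbounded. Note that $\kappa=\eta/(8(d+1))$.

\emph{Sensitivity.} Let $D'$ be $D$ with one record added. An $m$-witness for $D$ is an $(m+1)$-witness for $D'$. Conversely, let $S$ be an $m$-witness for $D'$, and put $S'=S\cap D$. Then $|D\setminus S'|\le m$, and $|S\setminus T|\le|S'\setminus T|+1$ for all $T\subseteq S'$. So $S'$ is an $(m+1)$-witness for $D$. The score therefore has sensitivity one.

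\emph{Counting candidates.} Let $y,y'\in\cN_i$ have $m$-witnesses $S,S'$, and put $T=S\cap S'$. Then $|S\setminus T|\le|D\setminus S'|\le m$, and likewise $|S'\setminus T|\le m$. Hence
\[
\ell(y,y')\le\ell(y,\theta(T))+\ell(y',\theta(T))\le4r_i\,\phi(2m)\le4r_ie^{2\kappa m}.
\]
It follows that, for every real $t\ge0$, at most $K4^de^{2\kappa dt}\le K4^de^{\eta t/4}$ points of $\cN_i$ have score at most $t$. Thus
\[
\sum_{y\in\cN_i}e^{-\eta s_D(i,y)/2}=\int_0^\infty\frac\eta2e^{-\eta t/2}\,\big|\{y\in\cN_i:s_D(i,y)\le t\}\big|\,dt\le2K4^d .
\]
So Lemma~\ref{lem:scale} applies with $H=2K4^d$, and its $t_0$ is the $t_0$ of the theorem. In particular the algorithm is $\eps'$-DP.

\emph{A scale with score zero.} By the definition of $W_{t_0}$, we have $\omega_t\le\sigma\phi(t)$ for all $t\ge0$. Let $j\ge0$ be least with $r_j\ge\sigma$, so that $r_j\le2\sigma$. Choose $y\in\cN_j$ within $r_j$ of $\theta(D)$. For every $T\subseteq D$,
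\[
\ell(y,\theta(T))\le r_j+\sigma\phi(|D\setminus T|)\le2r_j\,\phi(|D\setminus T|).
\]
So $D$ is a $0$-witness for $y$, and $q_j=0$. Since $2\cdot4^j\le(3\sigma/\beta)^2$, the parameter $t_1$ of Lemma~\ref{lem:scale} is at most $\lambda$.

\emph{The error.} Let $S$ be a $Z$-witness for the output $Y$ at scale $I$. Taking $T=S$ in~\eqref{eq:witness} gives
\[
\ell(Y,\theta(D))\le2r_I\,\phi(Z)+\omega_Z .
\]
Since $\kappa\le\eta/8$, Lemma~\ref{lem:scale}(a) bounds the expectation of the first term by $14r_j\le28\sigma$. For the second term,
\[
\omega_Z\le W_\lambda\,e^{\kappa(Z-\lambda)_+}\le W_\lambda\big(1+e^{\eta(Z-t_1)/2}\big).
\]
This has expectation at most $2W_\lambda$ by Lemma~\ref{lem:scale}(b). Finally, $\lambda\ge t_0$ gives $\sigma\le\beta+W_\lambda$. \qed

\subsection{Proof of Corollary~\ref{cor:general}}

We have $\sigma\le B$. The choice of $c$ therefore gives $\lambda+\kappa^{-1}\ln(B/\beta)\le k$. In the supremum defining $W_\lambda$, the terms with $m\le\kappa^{-1}\ln(B/\beta)$ are at most $\omega_k$, and the others are at most $\beta$. So $W_\lambda\le(1+e)\cR(D,\eps)+\beta$ by Lemma~\ref{lem:risk}. Substitute this in Theorem~\ref{thm:general}. \qed

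\section{Proof for statistical mean estimation}

\begin{proof}[Proof of Corollary~\ref{cor:stat}]
Let $A$ be the algorithm in the proof of Theorem~\ref{thm:mean}, run with $\eps'=\eps$. It depends only on the norm, $\beta$ and $\eps$. Put $m=\lceil(d+\ln(1+2R/\beta))/\eps\rceil$. Apply Theorem~\ref{thm:mean} to $A$ with benchmark parameter $1/m$ and overhead $c=m\eps$. Its size condition holds, and $\cR(D,1/m)\le2R$, so the ratio is at most an absolute constant. By Lemma~\ref{lem:risk},
\[
\E\big[\|A(D)-\mu(D)\|\;\big|\;D\big]\le C\Delta_m/n+\beta .
\]

It remains to bound $\E\Delta_m$. Let $U_1,\dots,U_n$ be the samples minus $\mu_p$, and let $\bar U$ be their average. For every $t>0$,
\[
\Delta_m\le m\|\bar U\|+mt+\sup_{\|v\|_*\le1}\sum_i(\ip{v,U_i}-t)_+ .
\]
For fixed $v$, each summand has expectation at most $M_q(p)/t^{q-1}$. The map $x\mapsto(x-t)_+$ is $1$-Lipschitz and vanishes at $0$. Let $\varsigma_i$ be independent uniform signs. The symmetrization and contraction inequalities~\cite[Chapters 4 and 6]{LT} give
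\[
\E\sup_{\|v\|_*\le1}\sum_i\Big[(\ip{v,U_i}-t)_+-\E(\ip{v,U_i}-t)_+\Big]\le2\,\E\Big\|\sum_i\varsigma_iU_i\Big\|\le4n\,\E\|\bar U\| .
\]
If $M_q(p)=0$, then $\Delta_m=0$ almost surely. Otherwise take $t=(nM_q(p)/m)^{1/q}$. Since $m\le n$, in both cases
\[
\E\Delta_m/n\le5\,\E\|\bar U\|+2M_q(p)^{1/q}(m/n)^{1-1/q}.
\]
This holds for every $q\ge1$. The corollary follows from the triangle inequality.
\end{proof}

\end{document}
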